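# Nearly Tight Communication Cost of Dynamic Regret over the Simplex and the ℓ₁ Ball on Every Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication a given dynamic regret requires when $n$ agents minimize smooth, Lipschitz, convex losses over the simplex or the $\ell_1$ ball for $T$ rounds. The network is fixed, known and strongly connected, and its doubly stochastic weights serve as link rates. The cost is the expected total transmission time of the busiest link. Suppose that the function variation is at most $H\ge1$, that the target regret is $nT\varepsilon$ with $\varepsilon$ small and at least $30H/T$, and that the dimension is at least $\varepsilon^{-2}$. We prove that the optimal cost is
$$\frac{H}{\lambda\varepsilon^{2}}+\frac{H}{\Psi_3\,\varepsilon^{3}},$$
up to logarithmic factors and an additive term equal to the reciprocal of the smallest link weight. Here $\lambda$ is the minimum cut and $\Psi_3$ is a cubic isoperimetric constant of the network. The lower bound holds for all randomized algorithms with unlimited local computation. The upper bound is attained by a multiple Frank-Wolfe algorithm that uses shared randomness and divides the coordinates of the global gradient among the agents. If only the variation of the average loss is bounded, the same law holds with a quadratic isoperimetric constant.

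## I. Introduction

In distributed online convex optimization, $n$ agents choose points of a convex set $X\subset\mathbb R^d$ for $T$ rounds. Agent $i$ sees only its own losses $f_{i,t}$, but its decisions are evaluated by $F_t=\sum_i f_{i,t}$. The dynamic regret of agent $j$ is
$$\mathbf{Regret}_d^j(T)=\sum_{t=1}^T\Big[F_t(x_{j,t})-\min_XF_t\Big].$$
Sublinear guarantees require a limit on how much the losses change [2]. Put $\bar F_t=F_t/n$ and $\|\phi\|_X=\max_X|\phi|$. We use the *function variation* $H_T$ and the smaller *global variation* $V_T$:
$$H_T=\sum_{t<T}\max_i\|f_{i,t+1}-f_{i,t}\|_X,\qquad V_T=\sum_{t<T}\|\bar F_{t+1}-\bar F_t\|_X .$$

Zhang, Shi, Zhang and Yuan [1] obtained regret $O(T^{1-\gamma}+H_T)$ by running several Frank-Wolfe (FW) steps in each round. Their algorithm, DOMFW, makes $O(T^{1+\gamma})$ linear oracle calls and sends as many vectors of $\mathbb R^d$ over every link. They identify this traffic as the weak point of the method, and they describe a trade-off between regret, computation and communication through upper bounds.

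We determine how far the communication can be reduced on the two constraint sets of their experiments, the simplex and the $\ell_1$ ball. The answer is given separately for each fixed network. It turns out to depend on the maximum over agents in their definition of $H_T$.

**Table I. Related results on communication.**

| Reference | Criterion | Communication model | Lower bound |
|---|---|---|---|
| Zhang et al. [1] | Dynamic regret | Exact vectors | None |
| Yang et al. [6], [7] | Static regret | Contractive compressor | A chosen graph and compressor |
| Bellet et al. [9] | Offline error, atoms split among agents | Real numbers | Deterministic algorithms |
| This work | Dynamic regret, simplex or $\ell_1$ ball | Arbitrary packets of bits | Randomized algorithms, every fixed network |

### A. Related Work

Dynamic regret bounds for centralized online FW appear in [3], [4], and a quantized distributed version is analyzed in [5]. For static regret with compressed messages, [6] and [7] settle the worst-case dependence on the compression quality and the spectral gap, up to logarithms.

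The bit complexity of convex optimization goes back to Tsitsiklis and Luo [8]. Acharya et al. [10] showed that, in $\ell_1$-constrained learning with suitably bounded gradients, communication can be logarithmic in the dimension. Bellet et al. [9] evaluate the FW oracle as a minimum over agents that each hold some gradient coordinates. In their problem this partition is part of the input. We use the same oracle, but must pay to create and maintain the partition.

Tyurin [11] uses minimum cuts to study decentralized optimization under bandwidth limits. Chattopadhyay et al. [12] relate distributed computation on a given graph to tree packing and multicommodity flow, which are also our two routing tools. We know of no published network-by-network characterization of the communication needed for dynamic regret.

We also borrow the following ideas:

- sampling coordinates by their squares inside an exponential-weights method [13];
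- gradient anchors [14] and the reuse of stale gradients [17];
- gradient queries at a running average [15] and the be-the-leader inequality [16];
- max-min fair rates [18];
- the encoding of set disjointness in the largest entry of a sum [19].

### B. Motivations and Challenges

Consider a cut with a fraction $\mu\le1/2$ of the agents on one side, and a target error $\varepsilon$ per round. *Announcing* a good decision across the cut can take $1/\varepsilon$ bits, and the adversary can force this $H_T/\varepsilon$ times. *Finding* a good decision can take $\mu^2/\varepsilon^2$ bits. To repeat that task, the adversary changes the losses of the small side by $\varepsilon/\mu$, which it can afford $\mu H_T/\varepsilon$ times.

It is not evident that these two-party obstructions are the only ones. An algorithm that matches them faces three difficulties.

- A gradient may have $\varepsilon^{-2}$ relevant entries. Gradient tracking, as in [1], gives every agent a copy and so pushes all these entries through the minimum cut.
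- A weakly attached group must report rarely, although its gradients change whenever the decision moves.
- One protocol must respect all cuts at once.

### C. Contributions

The following results hold under the assumptions of Section II.

(i) For every fixed network, in high dimension, we prove a lower bound with two terms, governed by the minimum cut $\lambda$ and a cubic isoperimetric constant $\Psi_3$ (Theorem 1). It makes no assumption on oracles, linear spans or compressors.

(ii) We give a multiple FW algorithm that matches both terms, up to logarithms and an additive term (Theorem 2 and Corollary 1). In this sense, the guarantee $O(n(T^{1-\gamma}+H_T))$ costs $T^{1+\gamma}/\lambda+T^{1+2\gamma}/\Psi_3$ on sequences with $H_T\le T^{1-\gamma}$, when $d\ge T^{2\gamma}$ (Corollary 2).

(iii) Under a bound on $V_T$ alone, $\Psi_3$ is replaced by its quadratic analogue $\Psi_2$. The two optimal costs can differ by a power of $n$. Moreover, a network with a smaller spectral gap can need much less communication (Section IV).

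### D. Organization and Notations

Section II gives the model and the algorithm, and Section III proves the bounds. Sections IV and V contain examples and conclusions. The longer proofs of lemmas are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $[u]_r$ is the $r$-th entry of $u$, and $\mathbf e_r$ is the $r$-th unit vector. We write $[m]=\{1,\dots,m\}$ and $\Delta_\phi(x)=\phi(x)-\min_X\phi$. For weights $\omega_i$, put $\omega(S)=\sum_{i\in S}\omega_i$. Constants in $O$ and $\Omega$ are absolute unless stated otherwise. Throughout, $n,d,T\ge2$ and
$$L=\lceil20\log_2(ndT)\rceil .$$
A tilde hides powers of $L$.

## II. Problem Formulation

### A. The Optimization Problem and Some Assumptions

**Assumption 1.** The agents $\mathcal V=[n]$ form a fixed, strongly connected directed graph with a doubly stochastic weight matrix $A$. For $i\ne j$ with $[A]_{ij}>0$, the link $e$ from $j$ to $i$ has weight $c_e=[A]_{ij}$. The smallest link weight is $\zeta$.

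**Assumption 2.** $X$ is the unit simplex or the unit $\ell_1$ ball of $\mathbb R^d$.

**Assumption 3.** The losses are fixed in advance. Each is convex on $\mathbb R^d$, has a $1$-Lipschitz gradient, and satisfies $\|\nabla f_{i,t}\|\le1$ on $X$.

In round $t$, each agent commits a decision in $X$ and then learns its own loss. At most $2^L$ synchronous exchanges follow. In one exchange, each link either stays idle or carries one packet of $L$ bits. The agents know $A$, $X$ and $T$, share a random string, and may compute and store anything.

Let $N_e$ be the number of packets sent on link $e$ over all rounds. The *communication cost* is
$$\mathbf N_C=\mathbb E\max_e\frac{N_e}{c_e}.$$
This is the expected transmission time of the busiest link when link $e$ has rate $c_e$.

Let $c(S)$ be the total weight of the links leaving $S\subset\mathcal V$. Double stochasticity gives $c(S)=c(\mathcal V\setminus S)$. Define
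$$\lambda=\min_{1\le|S|\le n/2}c(S),\qquad \Psi_p=\min_{1\le|S|\le n/2}c(S)\Big(\frac n{|S|}\Big)^p,\quad p\in\{2,3\}.$$
To treat the two variations together, put $U_3=H_T$ and $U_2=V_T$.

Call an algorithm *$(p,H,\varepsilon)$-accurate* if $\mathbb E\,\mathbf{Regret}_d^j(T)\le nT\varepsilon$ for every agent $j$ and every loss sequence with $U_p\le H$. Let $B_p^*(H,\varepsilon)$ be the infimum, over such algorithms, of the worst-case $\mathbf N_C$ on these sequences.

**Remark 1.** The assumptions in [1] allow any compact convex set and a time-varying network, and they ask for convexity and smoothness only on $X$. Our lower bound therefore applies to their problem class. Our upper bound needs the narrower setting above, with one extension given in Remark 3.

### B. Algorithm DOSFW

The distributed online sharded Frank-Wolfe (DOSFW) algorithm has three parameters: $p\in\{2,3\}$, an accuracy $\eta\in[1/T,1]$, and an epoch length $w\in[T]$. Put
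$$K=\lceil L/\eta\rceil,\qquad E=\lceil T/w\rceil,\qquad J=\lfloor\log_2n\rfloor+1 .$$

Lemma 1 below ranks the agents from poorly to well connected. It also supplies random *broadcast trees*, *in-trees* and *collection trees*. For $l\in[J]$, level $\mathcal V_l$ consists of the agents with rank in $[2^{l-1},2^l)$, and $l(i)$ denotes the level of agent $i$. Define
$$\mu_l=\frac{2^{l-1}}n,\qquad \delta_l=\frac{\eta}{J\mu_l},\qquad P_l=\begin{cases}1,&p=2,\\ \lceil1/(J\mu_l)\rceil,&p=3.\end{cases}$$
Level $l$ reports with resolution $\delta_l$ and renews its stored losses every $P_l$ epochs.

The sampler $Q_l^m(u)$ acts independently on the coordinates of $u$. Let $\tau$ be $[u]_r/\delta_l$ rounded toward zero. If $\tau=0$, the output in coordinate $r$ is $0$. Otherwise put $D=\lceil n/(m\delta_l\tau^2)\rceil$. The output is then $D\tau\delta_l$ with probability $1/D$, and $0$ otherwise.

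---

**Algorithm 1 (DOSFW).**

*Initialize.* All agents play $y_0=\mathbf e_1$ in round 1. Agent $i$ stores a constant function $\phi_i$ and the vector $\hat a_i=0$. Every anchor $z_l$ equals $y_0$.

For $s=1,\dots,E$, perform the following in round $t_s=(s-1)w+1$.

1. *Refresh.* For each $l$ such that $P_l$ divides $s$, set $z_l=y_{s-1}$. Each $i\in\mathcal V_l$ sets $\phi_i=f_{i,t_s}$ and $\hat a_i=Q_l^K(\nabla\phi_i(z_l))$.

2. *Sharding.* For each coordinate $r$, draw a fresh collection tree. Its root becomes the *owner* of $r$ and obtains the record $\big(\sum_{i\in\mathcal V_l}[\hat a_i]_r\big)_{l\in[J]}$ in two passes.
   - (a) The previous owner, if any, erases the entries of the refreshed levels. If a nonzero entry remains, it sends the record along the tree.
   - (b) The new samples of each refreshed level are summed along the tree. Zero partial sums are not sent.

3. *Inner loop.* Set $x^0=\mathbf e_1$ and $\theta^0=0$. For $k=1,\dots,K$:
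   - (a) Agent $i$ computes $u_i^k=\nabla\phi_i(x^{k-1})-\nabla\phi_i(z_{l(i)})$ and broadcasts the nonzero entries of $\hat u_i^k=Q_{l(i)}^2(u_i^k)$. The owners update their coordinates of
   $$\theta^k=\theta^{k-1}+\hat g^k,\qquad \hat g^k=\frac1n\sum_i(\hat a_i+\hat u_i^k).$$
   - (b) For each vertex $v$ of $X$, the owner of its coordinate computes $\langle\theta^k,v\rangle-\xi_v$ and rounds it down to a multiple of $\eta$. The $\xi_v$ are fresh independent standard Gumbel variables, clipped to $[-L,L]$. The vertex $v^k$ of least score is found along a fresh in-tree to agent 1, which broadcasts it. Ties are broken in a fixed order.
   - (c) All agents set $x^k=x^{k-1}+(v^k-x^{k-1})/k$.

4. All agents play $y_s=x^K$ in rounds $t_s+1,\dots,\min\{t_s+w,T\}$.

Each broadcast packet uses a fresh broadcast tree rooted at its sender.

---

Step 3(b) is a perturbed linear oracle. It is called $\mathbf N_{LO}=KE$ times.

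The algorithm fits the communication model. Every sampled value is a multiple of $\delta_J\ge1/(nT)$ and has magnitude at most $n+2$. Every score is a multiple of $\eta$ with magnitude at most $10LnT$. So a partial sum or a score fits in one packet, together with the name of its coordinate or vertex. Reserving $n$ exchanges for every possible use of a tree takes at most $2dJn+K(nd+2)n\le2^L$ exchanges in a round.

## III. The Convergence and Communication Analysis

### A. Preliminaries

We use three published results.

**(F1)** (Edmonds [20], fractional form.) Fix a root in a directed graph with capacities $c_e$. Suppose that every nonempty node set avoiding the root has entering capacity at least $\lambda$. Then some distribution on spanning out-trees from the root contains each arc $e$ with probability at most $c_e/\lambda$.

**(F2)** (Leighton and Rao [21], directed uniform flows.) Suppose that, in a directed graph on $N$ nodes, every set $S$ has leaving capacity at least $\sigma|S|(N-|S|)$. Then $\Omega(\sigma/\log N)$ units of flow can be routed simultaneously between all ordered pairs of nodes.

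**(F3)** (Unique disjointness [22], [23], with Yao's minimax principle.) There is a distribution on pairs $a,b\subset[N]$ with $|a\cap b|\le1$ under which deciding whether $a\cap b=\emptyset$, with error at most $1/3$, takes $\Omega(N)$ bits. This holds also with public coins.

**Lemma 1 (Routing).** Under Assumption 1, the following hold.

(a) For every root there are a random spanning out-tree (broadcast tree) and a random spanning in-tree, each containing any link $e$ with probability at most $c_e/\lambda$.

(b) For $p\in\{2,3\}$ there are a ranking of the agents and a random spanning in-tree (collection tree) with the following properties. Put $\omega_i=\Psi_p\mu_{l(i)}^{p-1}/(432n)$. Then $\omega(\mathcal V)=\Omega(\Psi_p)$, and the root is $j$ with probability $\omega_j/\omega(\mathcal V)$. If $q_{i,e}$ is the probability that the path from $i$ to the root uses $e$, then
$$\sum_i\omega_iq_{i,e}=O(Lc_e).\tag{1}$$

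*Proof:* See Appendix A.

**Lemma 2 (Sampling error).** Let $\hat u=Q_l^m(u)$. The expected number of nonzero entries of $\hat u$ is at most $m\|u\|^2/(n\delta_l)$. For every $r$,
$$|\mathbb E[\hat u]_r-[u]_r|\le\delta_l,\qquad \mathbb E\exp\Big(\pm\frac mn\big([\hat u]_r-\mathbb E[\hat u]_r\big)\Big)\le\exp\Big(\frac{m\delta_l}n\Big).$$

*Proof:* We may assume $\tau\neq0$. The entry is nonzero with probability $1/D\le m[u]_r^2/(n\delta_l)$, and its mean is $\tau\delta_l$. It deviates from the mean by at most $(D-1)|\tau|\delta_l\le n/m$. Its variance is $(D-1)\tau^2\delta_l^2\le n\delta_l/m$. Now use $\exp(y)\le1+y+y^2$ for $|y|\le1$. ∎

Since $|\mathcal V_l|\le\mu_ln$ and $\mu_l\le1$, the parameters satisfy
$$\frac1n\sum_i\delta_{l(i)}\le\eta,\qquad\sum_l\mu_l\le2,\qquad\sum_l\mu_l(P_l-1)\le1,\qquad\frac1{P_l}\le J\mu_l^{p-2}.\tag{2}$$

Let $\Phi_s=\frac1n\sum_i\phi_i$ be the average stored loss after the refresh of epoch $s$, and write $\Delta_s=\Delta_{\Phi_s}$. For the analysis, take the initial constant of agent $i$ to be $f_{i,1}(\mathbf e_1)$, and call this function $f_{i,t_0}$. It is within $2$ of $f_{i,1}$ on $X$. We claim that
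$$\sum_{s=1}^E\|\Phi_s-\Phi_{s-1}\|_X\le U_p+2,\qquad\sum_{s=1}^E\|\Phi_s-\bar F_{t_s}\|_X\le U_p+2.\tag{3}$$

For $p=2$, both bounds follow from $\Phi_s=\bar F_{t_s}$. For $p=3$, each agent stores a subsequence of its own losses, which gives the first bound. For the second, the increments $\max_i\|f_{i,t_s}-f_{i,t_{s-1}}\|_X$ sum to at most $H_T+2$. Each increment is missing from the stored losses of level $l$ for at most $P_l-1$ epochs, so (2) gives the bound.

We will also use the elementary inequality
$$\Delta_\phi(x)\le\Delta_\psi(x)+2\|\phi-\psi\|_X,\qquad x\in X.\tag{4}$$

### B. Main Results

Assumptions 1–3 are in force from here on. Lemmas 3 and 4 concern Algorithm 1, and Lemma 5 concerns all algorithms.

**Lemma 3 (Convergence of the inner loop).** In every epoch $s$ and for every $k\in[K]$,
$$\mathbb E\,\Delta_s(x^k)\le L/k+14\eta .$$
In particular, $\mathbb E\,\Delta_s(y_s)\le15\eta$.

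*Proof:* See Appendix B.

**Lemma 4 (Number of broadcasts).** The total number $M$ of entries broadcast in step 3(a) satisfies
$$\mathbb EM=O\Big(L^3\Big[\frac E\eta+\frac{1+U_p}{\eta^2}\Big]\Big).$$

*Proof:* See Appendix C.

**Lemma 5 (Reduction to a cut).** Split the agents between Alice and Bob along a cut of value $c$. An *instance* assigns one loss to each agent, and each party knows the losses on its own side. Let $\mathcal D$ be a finitely supported distribution on instances. Suppose that switching between any two of them adds at most $h$ to $U_p$, where $h\ge\varepsilon\ge H/T>0$.

If a $(p,H,\varepsilon)$-accurate algorithm has $\mathbf N_C\le B$ on all sequences with $U_p\le H$, then there is a public-coin protocol with $O(LcBh/H)$ bits and the following guarantee. On an instance drawn from $\mathcal D$, with average loss $\bar F$, Bob outputs $x\in X$ such that $\Delta_{\bar F}(x)\le200\varepsilon$ with probability at least $0.98$.

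*Proof:* See Appendix D.

**Theorem 1 (Lower bound).** There is an absolute constant $\varepsilon_0>0$ such that, if $p\in\{2,3\}$, $0<H/T\le\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, then
$$B_p^*(H,\varepsilon)=\Omega\Big(\frac1L\Big[\frac H{\lambda\varepsilon^2}+\frac H{\Psi_p\varepsilon^3}\Big]\Big).$$

*Proof:* Take a $(p,H,\varepsilon)$-accurate algorithm with worst-case cost $B$.

*Announcing a decision.* Choose a minimum cut. Give Alice its larger side, which contains a fraction $\mu\ge1/2$ of the agents. Let $k=\lfloor1/(25600\varepsilon)\rfloor$, draw $\sigma\in\{0,1\}^k$ uniformly, and put
$$u=\frac1k\sum_{r=1}^k\mathbf e_{2r-\sigma_r}\in X .$$
Alice's agents have the loss $\|x-u\|^2/(8\mu)$, and Bob's agents have the loss $0$. Assumption 3 holds, and $\Delta_{\bar F}(x)=\|x-u\|^2/8$. All choices of $u$ have the same norm, so a switch changes each loss by at most $h=1/(2k)$ on $X$.

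Apply Lemma 5. Bob guesses $\sigma_r$ from the larger of $[x]_{2r-1}$ and $[x]_{2r}$. Each wrong guess contributes at least $1/(2k^2)$ to $\|x-u\|^2$. So with probability at least $0.98$, he makes at most $3200\varepsilon k^2\le k/8$ errors.

Bob's input is fixed. Hence, for fixed coins, a protocol with $\beta$ bits has at most $2^{\beta+1}$ possible outputs. By Hoeffding's inequality, a given string is within Hamming distance $k/8$ of $\sigma$ with probability at most $\exp(-9k/32)$. Thus $\beta=\Omega(k)$ when $\varepsilon_0$ is small, and
$$B=\Omega\Big(\frac{Hk}{L\lambda h}\Big)=\Omega\Big(\frac H{L\lambda\varepsilon^2}\Big).\tag{5}$$

*Finding a decision.* Now let $S$ attain $\Psi_p$, and put $\mu=|S|/n\le1/2$. If $\mu^p<\varepsilon$, then $\Psi_p\varepsilon>c(S)\ge\lambda$, and (5) proves the theorem.

Assume therefore that $\mu^p\ge\varepsilon$. Set $\alpha=1000\varepsilon$ and $N=\lfloor(\mu/\alpha)^2\rfloor$. Then $\lfloor10^{-6}/\varepsilon\rfloor\le N\le d$. Draw $(a,b)$ from the distribution in (F3), give $S$ to Alice, and define
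$$f_i(x)=-\frac\alpha\mu\sum_{r\in a}[x]_r\quad(i\in S),\qquad f_i(x)=-\frac\alpha{1-\mu}\sum_{r\in b}[x]_r\quad(i\notin S).$$
These linear losses have gradients of norm at most $1$. A switch adds at most $\alpha/\mu$ to $H_T$ and at most $2\alpha$ to $V_T$. So Lemma 5 applies with $h=2\alpha\mu^{2-p}$.

If $a\cap b=\{r^*\}$, then $\min_X\bar F=-2\alpha$ and $\bar F(x)\ge-\alpha(1+[x]_{r^*})$. A gap of at most $200\varepsilon$ therefore forces $[x]_{r^*}\ge0.8$. Bob names the largest of the first $N$ coordinates of $x$, and the parties check whether it belongs to both sets. This decides disjointness with error at most $0.02$, using $O(\log N)$ further bits.

For small $\varepsilon_0$, (F3) now gives
$$B=\Omega\Big(\frac{HN}{Lc(S)h}\Big)=\Omega\Big(\frac{H\mu^p}{Lc(S)\varepsilon^3}\Big)=\Omega\Big(\frac H{L\Psi_p\varepsilon^3}\Big).$$
Together with (5), this proves the theorem. ∎

**Theorem 2 (Upper bound).** For every $d\ge2$ and every agent $j$, Algorithm 1 satisfies
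$$\mathbb E\,\mathbf{Regret}_d^j(T)\le n\big[15\eta T+w(4U_p+6)\big],\qquad\mathbf N_{LO}\le\frac{2LE}\eta,\tag{6}$$
$$\mathbf N_C=O\Big(L^5\Big[\frac E{\lambda\eta}+\frac{1+U_p}{\lambda\eta^2}+\frac E{\Psi_p\eta^2}+\frac1\zeta\Big]\Big).\tag{7}$$

*Proof:* Round 1 contributes at most $2n$ to the regret. For $t_s<t\le t_s+w$, inequality (4) gives
$$\Delta_{\bar F_t}(y_s)\le\Delta_s(y_s)+2\|\Phi_s-\bar F_{t_s}\|_X+2\|\bar F_{t_s}-\bar F_t\|_X .$$
Sum over all rounds. By Lemma 3 and (3), the three terms contribute at most $15\eta T$, $2w(U_p+2)$ and $2wV_T$ in expectation. Since $V_T\le U_p$ and $K\le2L/\eta$, this proves (6).

For (7) we need a maximal inequality. Suppose that, for each link $e$, the variable $Y_e$ is a sum of successively revealed terms in $[0,1/\zeta]$ whose conditional means add up to at most a constant $\Gamma$. Since $\exp(y)\le1+2y$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(\zeta Y_e)\le\exp(2\zeta\Gamma)$. There are at most $n^2$ links, so Jensen's inequality yields
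$$\mathbb E\max_eY_e\le2\Gamma+\frac{2\ln n}\zeta .\tag{8}$$

We apply (8) to three kinds of traffic, charging $1/c_e$ for each use of link $e$. Call the collection of all samples, perturbations and iterates the *trajectory*. The trees affect only where numbers are stored and how they travel, so they are independent of the trajectory.

*Step 3.* Given the trajectory, this step uses $M+2KE$ independent trees, each placing at most one packet on a link. By Lemma 1(a), inequality (8) applies conditionally with $\Gamma=(M+2KE)/\lambda$. By Lemma 4, the expected cost is within the bound (7).

*Step 2(a).* By Lemma 2, the expected number of nonzero entries of $\hat a_i$ is at most
$$\frac{JK\mu_{l(i)}}{n\eta}.\tag{9}$$
Hence the number $M'$ of records handed over satisfies $\mathbb EM'\le EJK/\eta$.

Condition on the trajectory. The previous owner is independent of the new tree. By Lemma 1(b), a hand-over therefore uses $e$ with probability
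$$\sum_i\frac{\omega_i}{\omega(\mathcal V)}q_{i,e}=O(Lc_e/\Psi_p).$$
Hand-overs in even epochs depend on disjoint sets of trees, so they are independent. The same holds for odd epochs. Apply (8) to both families with $\Gamma=O(LM'/\Psi_p)$. A record takes at most $J$ packets, so the expected cost is $O\big(L^4E/(\Psi_p\eta^2)+L^2/\zeta\big)$.

*Step 2(b).* Here we condition instead on the history before each refresh. Coordinate $r$ can use $e$ only if some refreshing agent has a nonzero sample in coordinate $r$ and has $e$ on its path. These events are conditionally independent over $r$. By (9), their probabilities sum to at most
$$\sum_{i\text{ refreshing}}\frac{JK\mu_{l(i)}}{n\eta}\,q_{i,e}.$$
By (2), level $l$ refreshes at most $E/P_l\le EJ\mu_l^{p-2}$ times. Using (1), we may therefore apply (8) with
$$\Gamma=\max_e\frac{EJ^2K}{\eta c_e}\sum_i\frac{\mu_{l(i)}^{p-1}}nq_{i,e}=O\Big(\frac{L^4E}{\Psi_p\eta^2}\Big).$$
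Each use carries at most $J$ packets. Adding the three costs proves (7). ∎

### C. Discussions

**Corollary 1 (Optimal cost).** Let $p\in\{2,3\}$, $H\ge1$, $30H/T\le\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$. Put
$$\mathcal B_p=\frac H{\lambda\varepsilon^2}+\frac H{\Psi_p\varepsilon^3}.$$
Then
$$\Omega(\mathcal B_p/L)\le B_p^*(H,\varepsilon)\le O\big(L^5(\mathcal B_p+1/\zeta)\big).$$
The upper bound is attained with $O(LH/\varepsilon^2)$ oracle calls.

*Proof:* The lower bound is Theorem 1. For the upper bound, take $\eta=\varepsilon/30$ and $w=\lfloor\varepsilon T/(20H)\rfloor$ in Theorem 2. Each of the two regret terms in (6) is then at most $nT\varepsilon/2$, and $E\le80H/\varepsilon$. ∎

**Corollary 2 (The guarantee of DOMFW).** Fix $0<\gamma\le1$. With $p=3$, $w=1$ and $\eta=T^{-\gamma}$, Algorithm 1 has expected regret at most $21n(T^{1-\gamma}+H_T)$. It makes $\tilde O(T^{1+\gamma})$ oracle calls and does not need to know $H_T$. On sequences with $H_T\le T^{1-\gamma}$,
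$$\mathbf N_C=\tilde O\Big(\frac{T^{1+\gamma}}\lambda+\frac{T^{1+2\gamma}}{\Psi_3}+\frac1\zeta\Big).$$

Conversely, fix $\kappa\ge1$, let $T$ be large, and let $d\ge T^{2\gamma}$. Suppose that an algorithm guarantees expected regret at most $\kappa n(T^{1-\gamma}+H_T)$ for all agents. Then, on some sequence with $H_T\le T^{1-\gamma}$, its cost is $\tilde\Omega(T^{1+\gamma}/\lambda+T^{1+2\gamma}/\Psi_3)$. The constant depends on $\kappa$.

*Proof:* The first part is Theorem 2 with $E=T$. The converse is Theorem 1 with $H=T^{1-\gamma}$ and $\varepsilon=2\kappa T^{-\gamma}$. ∎

**Remark 2 (Range of the parameters).** Since $\lambda\le1$, the term $1/\zeta$ in Corollary 1 can be dropped whenever $\varepsilon^2\le\zeta H$.

The condition $\varepsilon\ge30H/T$ is necessary up to its constant. To see this for $H\le T$, give all agents the loss $-(H/T)[x]_{r_t}$, with the $r_t$ independent and uniform on $\{1,2\}$. Then $H_T\le H$, and every algorithm has expected regret at least $nH/2$.

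**Remark 3 (Time-varying networks).** For $p=2$, Theorem 2 extends to the time-varying networks of [1], provided that the sequence $A_t$ is fixed in advance and the agents know $A_t$ in round $t$. Charge $1/[A_t]_{ij}$ for a packet sent from $j$ to $i$ in round $t$, and replace $\lambda$, $\Psi_2$ and $\zeta$ by their minima over $t$.

Every level refreshes in every epoch, so step 2(a) sends nothing, and the levels and trees can be recomputed from $A_{t_s}$. The estimates above then hold epoch by epoch, and (8) uses only that each charge is at most $1/\zeta$. We do not prove such an extension for $p=3$.

### D. The Trade-off Between Regret Bound, Computational Cost, and Communication Cost

Within the range of Corollary 1, and ignoring logarithms and $1/\zeta$, the best regret at cost $B$ under $H_T\le H$ has order
$$nT\Big[\Big(\frac H{\lambda B}\Big)^{1/2}+\Big(\frac H{\Psi_3B}\Big)^{1/3}\Big].$$
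The exponent changes at $\varepsilon\approx\lambda/\Psi_3$. For larger errors, the cost is that of announcing decisions. For smaller errors, it is that of finding them.

The optimal regret $O(nH)$ costs $T^2/(\lambda H)+T^3/(\Psi_3H^2)$. DOSFW reaches it with $\tilde O(T^2/H)$ oracle calls, which is the count in [1] up to logarithms. The saving is in communication. Per oracle call, DOMFW sends $2d$ real numbers over every link, whereas DOSFW has average cost $\tilde O\big(1/\lambda+T/(\Psi_3H)\big)$.

## IV. Examples

Table II evaluates the bounds on four networks of bounded degree. Each link has the same constant weight, and the remaining weight lies on the diagonal. Thus $\lambda$ and $\zeta$ are of constant order.

**Table II. Orders of the network parameters and of the optimal cost, up to logarithms.**

| Network | Spectral gap | $\Psi_2$ | $\Psi_3$ | $B_3^*/H$ |
|---|---|---|---|---|
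| Cycle | $n^{-2}$ | $1$ | $1$ | $\varepsilon^{-3}$ |
| Square grid | $n^{-1}$ | $\sqrt n$ | $\sqrt n$ | $\varepsilon^{-2}+\varepsilon^{-3}/\sqrt n$ |
| Expander | $1$ | $n$ | $n$ | $\varepsilon^{-2}+\varepsilon^{-3}/n$ |
| Expander with an attached path of $n^{2/3}$ agents | $O(n^{-4/3})$ | $n^{2/3}$ | $n$ | $\varepsilon^{-2}+\varepsilon^{-3}/n$ |

In the first three rows, $c(S)$ is at least of order $1$, $\sqrt{|S|}$ and $|S|$, respectively. A suitable bisection attains each of these orders.

For the last row, let $|S|\le n/2$. If at least half of $S$ lies in the expander, then $c(S)=\Omega(|S|)$, so $c(S)(n/|S|)^p=\Omega(n)$. Otherwise $|S|\le2n^{2/3}$, and this quantity is $\Omega(n^{p/3})$. The path itself attains the latter order.

For $\varepsilon\le1/n$, an expander is cheaper than a cycle by a factor of order $n$, although both have bounded degree. The last network has a smaller spectral gap than the grid, yet it is as cheap as an expander. On that network, for $\varepsilon\le1/n$, weakening $H_T\le H$ to $V_T\le H$ raises the optimal cost by a factor of $n^{1/3}$. All these comparisons hold up to logarithms.

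## V. Conclusions

For smooth convex losses on the high-dimensional simplex and $\ell_1$ ball, we have characterized the communication cost of dynamic regret on every fixed, strongly connected, doubly stochastic network, up to logarithms and an additive $1/\zeta$. Two cut parameters determine the cost, and a multiple Frank-Wolfe algorithm attains it.

The algorithm uses shared randomness and knowledge of the network, and we have not optimized its number of sequential exchanges. The cubic law on time-varying networks, the case $d<\varepsilon^{-2}$, and network-by-network bounds for other constraint sets are not settled here.

## Appendix A. Proof of Lemma 1

Part (a) is (F1), applied to the graph and to its reverse. We prove (b) in three steps.

*Ranking.* Call a set *small* if it has at most $n/2$ agents. Start with $\rho=0\in\mathbb R^n$ and raise all unfrozen entries at the same speed. Whenever a small set $S$ becomes tight, meaning $\rho(S)=c(S)$, freeze all its members. At the end, $\rho(S)\le c(S)$ for every small $S$. Moreover, each agent $i$ lies in a tight small set $S_i$ on which $\rho$ is at most $\rho_i$. Rank the agents by increasing $\rho_i$.

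Let $i$ have rank $k$. Add the sets $S_j$ in order of rank until their union $W$ has at least $k/4$ members. This happens by rank $k$, so $\rho\le\rho_i$ on $W$. Also $|W|<k/4+n/2\le3n/4$.

We claim that $c(W)\le\rho(W)$. Suppose that this holds for a partial union $W'$, and let $S$ be tight and small. The cut function is submodular and $W'\cap S$ is small, so
$$c(W'\cup S)\le c(W')+c(S)-c(W'\cap S)\le\rho(W')+\rho(S)-\rho(W'\cap S)=\rho(W'\cup S).$$
The claim follows by induction.

The smaller of $W$ and its complement has at least $|W|/3$ members. Hence
$$\Psi_p\Big(\frac{|W|}{3n}\Big)^p\le c(W)\le\rho_i|W| .$$
Since $|W|\ge k/4$, $\mu_{l(i)}\le k/n$ and $3^p4^{p-1}\le432$, we get $\rho_i\ge\omega_i$. One side of every cut is small, and therefore
$$\frac{\omega(S)\,\omega(\mathcal V\setminus S)}{\omega(\mathcal V)}\le\min\{\omega(S),\omega(\mathcal V\setminus S)\}\le c(S)\quad\text{for all }S.\tag{10}$$
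At least half of the agents have $\mu_{l(i)}\ge1/4$, so $\omega(\mathcal V)=\Omega(\Psi_p)$.

*Flow.* Put $\omega_0=\Psi_p/(432n^p)$. Then $\omega_i/\omega_0$ is an integer between $1$ and $n^2$. Replace agent $i$ by that many copies, joined to one another by arcs of very large capacity, and attach the links of $i$ to one copy.

By (10), the hypothesis of (F2) holds with $\sigma=\omega_0^2/\omega(\mathcal V)$ and $N\le n^3$. After rescaling, we obtain flows of value $\omega_i\omega_j/\omega(\mathcal V)$ from $i$ to $j$, for all $i\ne j$, with total load $O(Lc_e)$ on each link $e$.

*Trees.* Choose the root $j$ with probability $\pi_j=\omega_j/\omega(\mathcal V)$. Add up the flows with destination $j$, divide by $\pi_j$, and cancel cycles. The result is an acyclic flow into $j$ with supply $\omega_i>0$ at every $i\ne j$.

Let each $i\ne j$ independently pick one outgoing link, with probability proportional to its flow. The chosen links form a spanning in-tree. By induction in topological order, the expected total weight $\omega$ of the agents whose path uses $e$ equals the flow on $e$. Averaging over $j$ proves (1). ∎

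## Appendix B. Proof of Lemma 3

Fix an epoch $s$. The function $\Phi_s$ is deterministic. Let $x^*$ minimize it over $X$, and put $g^k=\nabla\Phi_s(x^{k-1})$.

*Reduction to linear losses.* The diameter of $X$ is at most $2$. Smoothness and convexity give
$$k\Phi_s(x^k)\le k\Phi_s(x^{k-1})+\langle g^k,v^k-x^{k-1}\rangle+2/k,$$
$$\Phi_s(x^{k-1})+\langle g^k,x^*-x^{k-1}\rangle\le\Phi_s(x^*).$$
Combining these inequalities and summing, we obtain
$$k\Delta_s(x^k)\le\sum_{m=1}^k\langle g^m,v^m-x^*\rangle+2+2\ln k.\tag{11}$$

*The gradient estimate.* Let $\mathbb E_k$ denote expectation given the history before step $k$. Write $\hat g^k=g^k+b^k+\nu^k$, where $b^k=\mathbb E_k\hat g^k-g^k$. Then $\mathbb E_k\nu^k=0$. By Lemma 2 and (2),
$$\mathbb E_k\exp(\pm2[\nu^k]_r)\le\exp(2\eta).\tag{12}$$

Each $\hat a_i$ in use either has its initial value $0$, which is exact, or was drawn with fresh coins in a deterministic epoch. Let $\nu^0$ be the average of the $\hat a_i$, each centered at its conditional mean when drawn. Conditioning successively in the order of drawing gives $\mathbb E\exp(\pm K[\nu^0]_r)\le\exp(K\eta)$. Hence
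$$\mathbb E\|\nu^0\|_\infty\le\frac{\ln(2d)}K+\eta\le2\eta .$$
The vector $b^k$ is the sum of $\nu^0$ and two rounding biases. By (2), each bias is at most $\eta$ in every coordinate. Therefore
$$\mathbb E\|b^k\|_\infty\le4\eta.\tag{13}$$

*The oracle.* Let $\pi^k$ be the law on the vertices of $X$ proportional to $\exp(-\langle\theta^k,v\rangle)$, and let $\bar v^k$ be its mean. Without clipping or rounding, the vertex of least score has law $\pi^k$, by the Gumbel-max identity. The same identity shows that the winner leads by more than $\eta$ with probability
$$\sum_v\frac{\pi^k_v\exp(-\eta)}{\pi^k_v\exp(-\eta)+1-\pi^k_v}\ge\exp(-\eta)\ge1-\eta .$$
In that case rounding does not change the winner. Clipping occurs with probability at most $4d\exp(-L)\le\eta$. So the conditional law of $v^k$ is within total variation distance $2\eta$ of $\pi^k$. Since $|\langle g^k,v\rangle|\le1$,
$$\mathbb E\langle g^k,v^k-\bar v^k\rangle\le4\eta.\tag{14}$$

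*Correlation with the noise.* Let $\pi'$ be the law on the vertices proportional to $\exp(-\langle\theta^k-\nu^k,v\rangle)$. It is determined before step $k$. The function
$$\psi(y)=\ln\sum_v\pi'_v\exp(-y\langle\nu^k,v\rangle)$$
is convex, so $-\langle\nu^k,\bar v^k\rangle=\psi'(1)\le\psi(2)-\psi(1)$.

Every vertex has the form $\pm\mathbf e_r$. Thus Jensen's inequality and (12) give $\mathbb E_k\psi(2)\le2\eta$. Jensen's inequality also gives $\psi(1)\ge-\sum_v\pi'_v\langle\nu^k,v\rangle$, and the right side has conditional mean zero. Hence
$$-\mathbb E\langle\nu^k,\bar v^k\rangle\le2\eta.\tag{15}$$

We have $\|\bar v^k-x^*\|_1\le2$ and $\mathbb E\langle\nu^k,x^*\rangle=0$. So (13)–(15) imply
$$\mathbb E\langle g^k,v^k-x^*\rangle\le\mathbb E\langle\hat g^k,\bar v^k-x^*\rangle+14\eta.\tag{16}$$

*Summation.* The function $G(\theta)=-\ln\sum_v\exp(-\langle\theta,v\rangle)$ is concave, and $\nabla G(\theta^m)=\bar v^m$. Therefore
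$$\sum_{m=1}^k\langle\hat g^m,\bar v^m\rangle\le G(\theta^k)-G(0)\le\langle\theta^k,x^*\rangle+\ln(2d).$$
Together with (11) and (16), this gives
$$k\,\mathbb E\Delta_s(x^k)\le\ln(2d)+2+2\ln k+14\eta k .$$
Finally, $k\le2LT$ and $L\ge60$ imply $\ln(2d)+2+2\ln k\le L$. ∎

## Appendix C. Proof of Lemma 4

Fix an epoch $s$, and let $x^*$ minimize $\Phi_s$ over $X$. Since $\phi_i$ is convex with a $1$-Lipschitz gradient on $\mathbb R^d$,
$$\|\nabla\phi_i(x)-\nabla\phi_i(x^*)\|^2\le2\big[\phi_i(x)-\phi_i(x^*)-\langle\nabla\phi_i(x^*),x-x^*\rangle\big].$$
Average over $i$ and use $\langle\nabla\Phi_s(x^*),x-x^*\rangle\ge0$. For $x\in X$ this gives
$$\frac1n\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(x^*)\|^2\le2\Delta_s(x).$$

Split $u_i^k$ at $\nabla\phi_i(x^*)$ and apply Lemma 2. The conditional expected number of entries broadcast in step $k$ is at most
$$\frac{2J}{n\eta}\sum_i\mu_{l(i)}\|u_i^k\|^2\le\frac{8J}\eta\Big[\Delta_s(x^{k-1})+\sum_l\mu_l\Delta_s(z_l)\Big].\tag{17}$$
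Levels that have never refreshed have $u_i^k=0$, and we omit them from the last sum.

For the first term, Lemma 3 and $\Delta_s(x^0)\le2$ give
$$\sum_{k=1}^K\mathbb E\Delta_s(x^{k-1})\le2+L(1+\ln K)+14\eta K=O(L^2).$$

For the second term, let $s'\in(s-P_l,s]$ be the last refresh epoch of level $l$, so that $z_l=y_{s'-1}$. Since $\Phi_0$ is constant, $\Delta_0(y_0)=0$. By (4) and Lemma 3,
$$\mathbb E\Delta_s(z_l)\le15\eta+2\sum_{m=s'}^s\|\Phi_m-\Phi_{m-1}\|_X .$$
Each $m$ occurs for at most $P_l$ values of $s$. By (2) and (3),
$$\sum_s\sum_l\mu_l\,\mathbb E\Delta_s(z_l)\le30\eta E+2(U_p+2)\sum_l\mu_lP_l\le30\eta E+6(U_p+2).$$

Summing (17) over $k$ and $s$, we obtain
$$\mathbb EM\le\frac{8J}\eta\Big[O(L^2E)+K\big(30\eta E+6U_p+12\big)\Big].$$
The lemma follows from $J\le L$ and $K\le2L/\eta$. ∎

## Appendix D. Proof of Lemma 5

Put $m=\lceil H/h\rceil\le T$. Form $m$ consecutive blocks of $\lfloor T/m\rfloor$ rounds each. They cover at least $T/2$ rounds. Use an independent instance from $\mathcal D$ throughout each block, and keep the last instance in any remaining rounds. Every such sequence has $U_p\le(m-1)h\le H$.

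Fix an agent $j$ on Bob's side. Choose a block uniformly, and a round $t$ uniformly within it. All regret terms are nonnegative, so $\mathbb E\Delta_{\bar F_t}(x_{j,t})\le2\varepsilon$. The links crossing the cut, in both directions, have total weight $2c$. So the expected number of packets crossing during the chosen block is at most $2cB/m$.

By Markov's inequality, with probability at least $0.98$ both of the following hold:

- $\Delta_{\bar F_t}(x_{j,t})\le200\varepsilon$;
- at most $N_0=\lfloor200cB/m\rfloor$ packets cross during the block.

The parties use public coins to choose the block, the round, all earlier instances and all randomness of the algorithm. Each can then compute the state of the whole network at the start of the block. They insert their actual inputs as the instance of this block, and each simulates its own side up to the decision in round $t$. This simulation has the distribution considered above.

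To avoid paying for idle exchanges, each party announces the next exchange in which its side would send across the cut if nothing arrived first, or announces that there is none. The earlier of the two is the next true crossing. The packets of that exchange are sent with the names of their links, and the procedure repeats. A time stamp, a link name and a packet each take $O(L)$ bits.

The parties stop communicating once $N_0$ packets have crossed, and they do not start if $N_0=0$. Bob completes his simulation as though the cut were silent from then on. He outputs the decision of agent $j$, or $\mathbf e_1$ if the simulation does not produce a point of $X$.

His output equals $x_{j,t}$ whenever at most $N_0$ packets cross. The protocol uses $O(LN_0)=O(LcBh/H)$ bits. ∎
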